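\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cliques}{\mathcal{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ent}{\mathrm{S}}
\newcommand{\cmi}{\mathrm{I}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
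\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{An Approximate Junction-Tree Theorem\\ for Density Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent probability distributions on the cliques of a chordal graph have a
joint extension whose entropy is given by the junction-tree formula. Consistent
density operators may have no extension at all. We prove approximate versions
of both parts of the classical theorem, without Markov, commutation or rank
assumptions. Let $\graph$ be chordal, and prescribe consistent marginals on the
cliques of a chordal graph that joins all vertices at distance at most $r$ in
$\graph$. Then one global state reproduces the marginal on every complete set
of $\graph$ of Hilbert space dimension at most $q$ to within
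$O((\log q)^2/r^2)$ in trace norm, whatever the size and the degrees of
$\graph$. The rate $r^{-2}$ is optimal already for qubits, and the dependence on
$q$ cannot be dropped. If degrees and local dimensions are bounded, there is
also a state that has at least the junction-tree entropy and whose total error
on the cliques of $\graph$ is $O(r^{-4/3})$ per vertex. We do not know whether
this exponent is optimal. Under the same bounds, white noise of order $r^{-2}$
makes the marginals on the cliques of $\graph$ exactly feasible, and the Markov
entropy decomposition gives the free energy per vertex of a bounded clique
interaction to within $O(r^{-4/3})$, uniformly in the temperature.
\end{abstract}

\noindent\textbf{Keywords:} chordal graph; density operator; junction tree;
Markov entropy decomposition; quantum marginal problem; recovery map.

\section{Introduction}

Chordal graphs are useful in probability because they make local information
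sufficient. If distributions on the cliques of such a graph agree on their
overlaps, they are the marginals of a joint distribution \citep{vorobev}. The
joint distribution can be taken to be Markov, and its entropy is then the sum
of the clique entropies minus the sum of the separator entropies
\citep{lauritzen96}. The junction-tree theorem thus makes two promises about a
consistent family $\cR$: a completion exists, and it can attain a locally
computable entropy $\ent(\cR)$.

Neither promise holds for density operators. Two consistent marginals may have
no common extension; see \citet{cll}. \citet{lz} determined when the classical
conclusion survives in full. For strictly positive clique marginals they form
the operator $T(\cR)$ whose logarithm is the sum of the clique logarithms minus
the sum of the separator logarithms. They prove that $\Tr T(\cR)\le1$, with
equality exactly when a completion of entropy $\ent(\cR)$ exists, that is, a
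quantum Markov completion. Their three-qubit examples show that arbitrarily
small perturbations can destroy equality.

We ask how much of the junction-tree theorem holds for \emph{every} consistent
family. The answer depends on how deeply the marginals overlap. Fix a chordal
graph $\graph$ on $V$, and prescribe marginals on the cliques of a larger
chordal graph that joins all vertices at distance at most $r$ in $\graph$. We
seek a state that is accurate on the complete sets of $\graph$. One can always
cut $\graph$ at random into pieces of diameter at most $r$ and take the product
of their marginals. The resulting error is $O(1/r)$. Both of our main theorems
improve on this order.

The first, Theorem~\ref{thm:chordal}, gives a state $\omega$ such that
\[
\|\omega_X-\rho_X\|_1\le K\,\frac{(\log q)^2}{r^2}
\]
simultaneously for all complete sets $X$ of $\graph$ with
$\dim\hilb_X\le q$. The constant $K$ is universal. The bound therefore applies
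to trees of any degree, and to small subsets of arbitrarily large cliques. A
chain of qubits shows that $r^{-2}$ cannot be improved. If dimensions are
unrestricted, the best possible order is $1/r$.

The second, Theorem~\ref{thm:noloss}, keeps the promise about entropy as well.
If the degrees of $\graph$ and the local dimensions are bounded, there is a
state with
\[
\ent(\omega)\ge\ent(\cR)
\qquad\text{and}\qquad
\sum_{X\text{ clique of }\graph}\|\omega_X-\rho_X\|_1=O(|V|\,r^{-4/3}).
\]
We have not determined the best exponent here. It lies between $4/3$ and $2$.
In neither theorem do we claim that $\omega$ is Markov, or that it is accurate
on the large cliques where the data are prescribed.

For bounded degrees and dimensions we draw three consequences. White noise of
order $r^{-2}$ makes the marginals on the cliques of $\graph$ exactly feasible.
The free energy relaxation of \citet{ph}, known as the Markov entropy
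decomposition, has error $O(r^{-4/3})$ per vertex for bounded clique
interactions, uniformly in the temperature. Finally, the inequality
$\Tr T(\cR)\le1$ has a converse whenever $\log T(\cR)$ is a sum of terms on the
cliques of $\graph$.

Earlier results on this question make assumptions about the marginals or about
a Hamiltonian. \citet{kim} builds approximate completions from recovery maps,
assuming that certain conditional mutual informations are small.
\citet{scalet} prove convergence of the Markov entropy decomposition for chains
at fixed temperature. At zero temperature, \citet{lin} show that local
consistency is exact for commuting interactions on trees and converges
exponentially for weakly interacting chains, and they describe the general rate
as open. \citet{kull} observed numerically an error close to $r^{-2}$ for
critical chains. The guarantee for arbitrary interactions and temperatures that
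we know from the literature is the $O(1/r)$ obtained by cutting.

Our proofs use two ways of gluing a pair of marginals. The first regards a
consistent pair as a state on a ring, and compares the ring with an open chain.
It is accurate but may lose entropy. From the area law of \citet{aklv} we take
the use of Chebyshev polynomials, the truncation of the end terms, and the
observation that a polynomial in a chain Hamiltonian cannot cross every bond
often. The comparison through a transfer operator and the cyclic covers of the
ring appears to be new. The second method applies the recovery map of
\citet{sfr} along a randomly growing set. It gains entropy in proportion to the
squares of its errors, and this gain can pay for the loss of the first method.
Its use of the chain rule is related to the random conditioning of \citet{bh}.
To pass from pairs to graphs we use the layering of \citet{bcd} and the
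shifting device of \citet{baker}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} treats pairs,
then chordal graphs, and then the consequences. Section~\ref{sec:examples}
contains the lower bounds. Appendix~\ref{app:ring} proves the comparison
between chains and rings.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic setup}

Each element $v$ of a finite set $V$ carries a finite-dimensional Hilbert space
$\hilb_v$, and $\hilb_A=\bigotimes_{v\in A}\hilb_v$. A \emph{state} is a
density operator, possibly singular. A \emph{channel} is a completely positive
trace-preserving map. Tensor factors equal to the identity are omitted. We
write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and
$\lmin$ for the smallest eigenvalue. Logarithms are natural. The letter $K$
denotes a positive constant that may change between occurrences and depends
only on the parameters in its subscript.

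A family $\cR=\{\rho_U\}$ of states on subsets of $V$ is \emph{consistent} if
any two members have the same marginal on their intersection. Then $\rho_X$ is
well defined whenever $X$ lies in one of the sets $U$.

\subsection{Entropy and recovery}

Put $\ent(\rho)=-\Tr\rho\log\rho$. For the prescribed marginals we abbreviate
$\ent(X)=\ent(\rho_X)$ and
\[
\cmi(A:Y\mid W)=\ent(A\cup W)+\ent(Y\cup W)-\ent(W)-\ent(A\cup Y\cup W).
\]
We use concavity and strong subadditivity of entropy, and monotonicity of the
relative entropy $\mathrm D$ under channels. We also need the following
theorem, stated here in trace norm by means of the Fuchs--van de Graaf
inequality.

\begin{prop}[\citealp{sfr}]\label{prop:recovery}
For every state $\rho_{A\cup W}$ there is a channel $R_W$ from $W$ to $A\cup W$
such that every extension $\rho_{A\cup W\cup Y}$ satisfies
\[
\|R_W(\rho_{W\cup Y})-\rho_{A\cup W\cup Y}\|_1\le2\sqrt{\cmi(A:Y\mid W)}.
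\]
In particular, $R_W(\rho_W)=\rho_{A\cup W}$.
\end{prop}

\subsection{Chordal graphs}

A set of vertices is \emph{complete} if its elements are pairwise adjacent, and
a \emph{clique} is a maximal complete set. A \emph{tree decomposition} of $V$
is a tree whose nodes carry \emph{bags} $U_t\subseteq V$, such that the nodes
whose bags contain any given vertex form a nonempty subtree. A graph is
\emph{chordal} if it has no induced cycle of length at least four.
Equivalently, its complete sets are the subsets of the bags of some tree
decomposition. The bags can be taken to be the cliques, which gives a
\emph{junction tree}, and there are at most $|V|$ cliques. See
\citet{lauritzen96}.

Let $\cR$ be a consistent family on the cliques of a chordal graph $\cF$. Its
\emph{junction-tree entropy} is
\begin{equation}\label{eq:jt}
\ent(\cR)=\sum_t\ent(U_t)-\sum_{t\sim t'}\ent(U_t\cap U_{t'}),
\end{equation}
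where the sums run over the nodes and edges of a junction tree. Every exact
completion has entropy at most $\ent(\cR)$ \citep{lz}. The next lemma does not
assume that a completion exists.

\begin{lem}\label{lem:coarse}
If a tree decomposition has bags that are complete in $\cF$, then the
right-hand side of \eqref{eq:jt}, computed for this decomposition, is at least
$\ent(\cR)$.
\end{lem}

\begin{proof}
Define $\mu$ on the complete sets of $\cF$ by
$\ent(U)=\sum_{X\subseteq U}\mu(X)$. For a subgraph $\cF'$ of $\cF$, let
$\Sigma(\cF')$ be the sum of $\mu(X)$ over the complete sets of $\cF'$. The
nodes whose bags contain $X$ form a subtree, and a nonempty tree has one more
node than it has edges. Hence $\ent(\cR)=\Sigma(\cF)$. Likewise, the expression
for the given decomposition is $\Sigma(\cF')$, where $\cF'$ is the chordal
graph joining vertices that share a bag.

One can pass from $\cF'$ to $\cF$ through chordal graphs by adding one edge at
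a time \citep[Lemma~2.21]{lauritzen96}. When $uv$ is added, the set $W$ of
common neighbours of $u$ and $v$ is complete, since the smaller graph has no
induced four-cycle. The sum $\Sigma$ therefore changes by
$\sum_{Y\subseteq W}\mu(Y\cup\{u,v\})=-\cmi(u:v\mid W)\le0$.
\end{proof}

Distances and diameters always refer to the graph called $\graph$, whose set of
cliques is $\cliques$. An \emph{$r$-cover} of $\graph$ is a chordal graph on
$V$ in which any two vertices at distance at most $r$ are adjacent. If $\graph$
is chordal and $r$ is odd, the graph $\graph^r$ with exactly these edges is
chordal \citep{bp}. If $\graph$ is a path, this is true for every $r$.

\section{Approximate completions}\label{sec:main}

\subsection{Gluing a pair accurately}

In this subsection and the next, $V$ is the disjoint union of $A$, $B$ and $C$,
and $\graph$ is any graph on $V$. The pair
$\cR=\{\rho_{A\cup C},\rho_{B\cup C}\}$ is consistent, and
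$\ent(\cR)=\ent(A\cup C)+\ent(B\cup C)-\ent(C)$. If $\dist(A,B)\ge2$, every
complete set lies in $A\cup C$ or in $B\cup C$, so its marginal is prescribed.

\begin{thm}[Accurate gluing]\label{thm:pair}
Let $\dist(A,B)\ge n\ge2$ and $q\ge2$. There is a state $\omega$ on $V$ such
that
\begin{enumerate}[(i)]
\item $\omega_A=\rho_A$ and $\omega_B=\rho_B$;
\item $\|\omega_X-\rho_X\|_1\le K(\log q)^2/n^2$ for every complete set $X$
with $\dim\hilb_X\le q$;
\item $\ent(\omega)\ge\ent(\cR)-3\,\ent(C)$.
\end{enumerate}
\end{thm}

The proof rests on a comparison between a chain and a ring. Let $\ell\ge2$, and
let $\cK_0,\dots,\cK_\ell$ be finite-dimensional Hilbert spaces. A \emph{chain
operator of weight $w$} is a finite sum
\[
G=\sum_{i=1}^\ell g_i,\qquad
g_i=\sum_\alpha c_{i\alpha}\,x_{i\alpha}\otimes y_{i\alpha},\qquad
c_{i\alpha}\ge0,\qquad \sum_{i,\alpha}c_{i\alpha}=w,
\]
where each $g_i$ is self-adjoint, $x_{i\alpha}$ is a contraction on
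$\cK_{i-1}$, and $y_{i\alpha}$ is a contraction on $\cK_i$. Let $\pi_0$ and
$\pi_\ell$ be unital $*$-representations of $\cL(\cK_0)$ and $\cL(\cK_\ell)$ on
the same finite-dimensional space $\cJ$. Their ranges need not commute.
Replacing $x_{1\alpha}$ by $\pi_0(x_{1\alpha})$ and $y_{\ell\alpha}$ by
$\pi_\ell(y_{\ell\alpha})$ gives a self-adjoint operator $G^\circ$ on
$\cJ\otimes\cK_1\otimes\dots\otimes\cK_{\ell-1}$, the \emph{closure} of $G$.

\begin{prop}[Closing a chain]\label{prop:ring}
If $\|G\|\le1$, then $\|G^\circ\|\le\cosh\bigl(\tfrac2\ell\arsinh w\bigr)$.
\end{prop}

The proof is in Appendix~\ref{app:ring}. A second estimate allows us to handle
terms of arbitrary size at the two ends.

\begin{lem}\label{lem:truncate}
Let $u$ and $M$ be self-adjoint operators on different tensor factors, with
$\lmin(u)=0$. Let $h$ be self-adjoint on the product, with
$\|h\|\le\gamma\le1$. Then
\[
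\lmin(u+h+M)\le\lmin\bigl(\min(u,3)+h+M\bigr)+\gamma^2 .
\]
\end{lem}

\begin{proof}
Put $E=\lmin(u+h+M)$, so that $E\le\gamma+\lmin(M)$. Let $P$ be the spectral
projection of $u$ for $[0,3)$, and write $\min(u,3)+h+M-E$ in block form with
respect to $P$. The first diagonal block is nonnegative, the second is at least
$3-2\gamma\ge1$, and the off-diagonal block has norm at most $\gamma$. On a
unit vector $\xi$ with $\|(I-P)\xi\|=s$, the quadratic form is thus at least
$s^2-2\gamma s\ge-\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $\psi\in\cP\otimes\hilb_C$ purify $\rho_C$, and let $\kappa$ be its
marginal on $\cP$. Every extension of $\rho_C$ arises from $\psi$ by a channel
on $\cP$. Choose channels $\Phi_A$ and $\Phi_B$ that produce $\rho_{A\cup C}$
and $\rho_{B\cup C}$ in this way. Take two copies $\cP_1,\cP_2$ of $\cP$. For a
state $\sigma$ on $\cP_1\otimes\hilb_C\otimes\cP_2$, set
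\[
\omega=(\Phi_A\otimes\id\otimes\Phi_B)(\sigma).
\]

Suppose that the marginals $\sigma_1,\sigma_2$ on $\cP_1,\cP_2$ both equal
$\kappa$. Then (i) holds. Moreover,
$\mathrm D(\omega\,\|\,\rho_A\otimes\sigma_C\otimes\rho_B)\le
\mathrm D(\sigma\,\|\,\kappa\otimes\sigma_C\otimes\kappa)$, and so
\[
\ent(A)+\ent(B)-\ent(\omega)\le2\,\ent(\kappa)-\ent(\sigma)\le2\,\ent(C).
\]
Since $\ent(\cR)\le\ent(A)+\ent(B)+\ent(C)$, this proves (iii).

It remains to find such a $\sigma$ that satisfies (ii). Put
$k=\lfloor n/3\rfloor$. We may assume $k\ge6\log q$, because otherwise (ii) is
trivial for large $K$. A complete set that misses $C$ is covered by (i). Let
$X$ range over the other complete sets of dimension at most $q$, and consider
\[
f(\sigma;h,u)=\sum_X\Tr h_X(\omega_X-\rho_X)
+\sum_{j=1}^2\Tr u_j(\sigma_j-\kappa).
\]
Here $\sigma$ is any state, the $h_X$ are self-adjoint with
$\sum_X\|h_X\|\le1$, and $u_1,u_2$ are arbitrary self-adjoint operators. We
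shall show that, for every $(h,u)$,
\begin{equation}\label{eq:dual}
\min_\sigma f(\sigma;h,u)\le\varepsilon:=\frac{2+144(\log q)^2}{k^2}.
\end{equation}
The function $f$ is affine in $\sigma$ and in $(h,u)$, and the set of states is
compact. The minimax theorem then gives one $\sigma$ with $f\le\varepsilon$ for
all $(h,u)$. Varying $u$ forces $\sigma_1=\sigma_2=\kappa$, and varying $h$
gives (ii).

Fix $(h,u)$. The left-hand side of \eqref{eq:dual} is $\lmin(H)-E$, where
\[
H=u_1+u_2+\sum_X(\Phi_A^*\otimes\id\otimes\Phi_B^*)(h_X),\qquad
E=\Tr (u_1+u_2)\kappa+\sum_X\Tr h_X\rho_X .
\]
Divide $V$ into the layers $V_i=\{v:\min(\dist(v,A),n)=i\}$ for $0\le i\le n$.
We regard the layers as the sites of a chain, with $\cP_1$ in place of $A=V_0$
and $\cP_2$ in place of $B\subseteq V_n$. Assign each $X$ to one bond $i$ with
$X\subseteq V_{i-1}\cup V_i$. Let $h_i$ be the sum of the corresponding terms
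of $H$. Adjoints of channels are contractions, so $\sum_i\|h_i\|\le1$.

One of the two factors of $\hilb_X$ across its bond has dimension at most
$\sqrt q$. Expand $h_X$ in an orthogonal basis of unitaries on that factor.
This writes $h_X$ as a sum of at most $q$ products, each of norm at most
$\|h_X\|$. The maps $\Phi_A^*$ and $\Phi_B^*$ act within single sites, so they
preserve this form. Hence $\sum_ih_i$ has weight at most $q$.

Choose $a\le k$ and $b>n-k$ with $\|h_a\|,\|h_b\|\le1/k$. Merge the sites
$0,\dots,a-1$ into a left end and the sites $b,\dots,n$ into a right end. Then
\[
H=u_L+\sum_{i=a}^bh_i+u_R,
\]
where $u_L$ and $u_R$ act on the ends, and there are $\ell=b-a+1\ge k$ bonds.
Subtracting the same constant from $H$ and $E$, we may assume
$\lmin(u_L)=\lmin(u_R)=0$.

Let $\cJ$ be the tensor product of $\cP$ with the systems of $C$ that lie in
the two ends. Identifying each of $\cP_1$ and $\cP_2$ with $\cP$ represents
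both end algebras on $\cJ$. The closure $H^\circ$ acts on $\cP\otimes\hilb_C$.
No $X$ meets both $A$ and $B$, so the choice of $\Phi_A$ and $\Phi_B$ gives
\[
\langle\psi,H^\circ\psi\rangle=E .
\]

Form $H_1$ from $H$ by replacing $u_L$ and $u_R$ with $\min(u_L,3)$ and
$\min(u_R,3)$, and put $e=\lmin(H_1)$. Then $H_1^\circ\le H^\circ$, and two
applications of Lemma~\ref{lem:truncate} give $\lmin(H)\le e+2/k^2$. The
spectrum of $H_1$ lies in $[-1,7]$, and $|e|\le1$. Thus $G=(H_1-e)/4-I$
satisfies $\|G\|\le1$. It is a chain operator of weight $w\le(q+11)/4$, and
$\arsinh w\le\log(2w+1)\le3\log q$.

Proposition~\ref{prop:ring} now gives $G^\circ\ge-\cosh\theta$, where
$\theta=6(\log q)/k\le1$. Therefore
\[
E\ge\langle\psi,H_1^\circ\psi\rangle\ge e-4(\cosh\theta-1)
\ge\lmin(H)-\frac2{k^2}-4\theta^2 .
\]
This is \eqref{eq:dual}.
\end{proof}

\subsection{Gluing a pair with a gain in entropy}

The next construction may be less accurate, but its errors are compensated by
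additional entropy. No dimension enters the statement.

\begin{thm}[Gluing with entropy gain]\label{thm:gain}
Let $\dist(A,B)\ge n\ge3$. Let $\cX$ be a family of complete sets, each of
which meets at most $\Lambda\ge1$ members of $\cX$. There are a state $\omega$
on $V$ and numbers $\delta_X\ge0$ such that $\omega_A=\rho_A$,
$\omega_B=\rho_B$, and
\[
\|\omega_X-\rho_X\|_1\le\delta_X+2e^{2-n}\quad(X\in\cX),\qquad
\ent(\omega)\ge\ent(\cR)
+\Bigl(\frac{n-2}{4e^2\Lambda}\Bigr)^2\sum_{X\in\cX}\delta_X^2 .
\]
\end{thm}

\begin{proof}
For $W\subseteq C$ put $\omega^W=R_W(\rho_{B\cup C})$, with $R_W$ as in
Proposition~\ref{prop:recovery}. This state has the prescribed marginals on
$A\cup W$ and on $B\cup(C\setminus W)$. The channel $R_W$ cannot increase the
mutual information with $B\cup(C\setminus W)$. Hence
\begin{equation}\label{eq:gain}
\ent(\omega^W)\ge\ent(A\cup W)-\ent(W)+\ent(B\cup C)=\ent(\cR)+t(W),
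\end{equation}
where $t(W)=\cmi(A:C\setminus W\mid W)\ge0$. For $X\subseteq C$, the chain rule
and Proposition~\ref{prop:recovery} give
\begin{equation}\label{eq:cut}
\|\omega^W_X-\rho_X\|_1\le2\sqrt{t(W)-t(W\cup X)}.
\end{equation}
Say that $W$ \emph{cuts} $X\subseteq C$ if $X$ meets both $W$ and
$C\setminus W$. If it does not, the left-hand side of \eqref{eq:cut} is zero.

We let $W$ grow at random. Start from the set $W_0$ of vertices at distance one
from $A$. Each $X\in\cX$ contained in $C$ has an independent Poisson clock of
rate one. If the clock rings while $W$ cuts $X$, replace $W$ by $W\cup X$. Let
$W_s$ be the set at time $s$, and define
\[
p_X(s)=\Pr(W_s\text{ cuts }X),\qquad
J_X(s)=\E\bigl[\mathbf 1\{W_s\text{ cuts }X\}\,
\bigl(t(W_s)-t(W_s\cup X)\bigr)\bigr].
\]
Each $X$ is added at most once, so $\int_0^\infty p_X(s)\,ds\le1$. The forward
equation of the process reads $\frac d{ds}\E\,t(W_s)=-\sum_XJ_X(s)$.

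Put $s_0=(n-2)/(e^2\Lambda)$ and
\[
\omega=\int_0^{s_0}\frac{2s}{s_0^2}\;\E\,\omega^{W_s}\,ds .
\]
This state has the required marginals on $A$ and $B$. Concavity,
\eqref{eq:gain} and an integration by parts yield
\begin{equation}\label{eq:gain2}
\ent(\omega)-\ent(\cR)\ge\int_0^{s_0}\frac{2s}{s_0^2}\,\E\,t(W_s)\,ds
\ge\sum_X\int_0^{s_0}\frac{s^2}{s_0^2}\,J_X(s)\,ds .
\end{equation}
For $X\subseteq C$ put $\delta_X=\|\omega_X-\rho_X\|_1$. By \eqref{eq:cut} and
two applications of the Cauchy--Schwarz inequality,
\[
\delta_X\le\int_0^{s_0}\frac{4s}{s_0^2}\sqrt{p_X(s)J_X(s)}\,ds
\le\frac4{s_0}\Bigl(\int_0^{s_0}\frac{s^2}{s_0^2}\,J_X(s)\,ds\Bigr)^{1/2}.
\]
Put $\delta_X=0$ for the other members of $\cX$. The entropy bound now follows
from \eqref{eq:gain2}.

If $X$ meets $A$, then $X\subseteq A\cup W_0$ and its marginal is exact. If $X$
meets $B$, the marginal of $\omega^W$ on $X$ is exact unless $W$ meets $X$. All
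vertices of such an $X$ have distance at least $n-1$ from $A$. If one of them
belongs to $W_{s_0}$, trace back the steps by which it was added. This gives
$n-2$ distinct members of $\cX$ whose clocks ring in order before time $s_0$,
such that each meets the next and the last meets $X$. The probability that such
a sequence exists is at most $(\Lambda s_0)^{n-2}/(n-2)!\le e^{2-n}$. The error
on $X$ is at most twice this probability.
\end{proof}

\subsection{Chordal graphs}

From now on $\graph$ is chordal, $\cF$ is an $r$-cover of $\graph$, and $\cR$
is a consistent family of states on the cliques of $\cF$.

\begin{thm}[Inverse-square completion]\label{thm:chordal}
Let $r\ge24$, $q\ge2$ and $24/r\le\eta\le1$. There is a state $\omega$ on $V$
such that
\[
\|\omega_X-\rho_X\|_1\le K\,\frac{(\log q)^2}{\eta\,r^2}
\]
for every set $X$ that is complete in $\graph$ and has $\dim\hilb_X\le q$, and
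such that
\[
\ent(\omega)\ge\ent(\cR)-\eta\sum_{v\in V}\ent(\rho_v).
\]
\end{thm}

Taking $\eta=1$ gives the bound stated in the introduction, which is trivial
for $r<24$.

\begin{thm}[Completion without loss of entropy]\label{thm:noloss}
Let $r\ge1$. Suppose that $\graph$ has maximum degree at most $\Delta$ and that
$\dim\hilb_v\le d$ for all $v$. There is a state $\omega$ on $V$ with
\[
\ent(\omega)\ge\ent(\cR)\qquad\text{and}\qquad
\sum_{X\in\cliques}\|\omega_X-\rho_X\|_1\le K_{\Delta,d}\,|V|\,r^{-4/3}.
\]
\end{thm}

The separators of $\cF$ may overlap, so gluing across one of them could destroy
consistency across another. We therefore use a tree decomposition whose
separators are thick and disjoint. Assume that $\graph$ is connected. Otherwise
we treat the components separately, take the tensor product of the resulting
states, and join the decompositions by empty separators.

Fix a root, and call the distance from the root the \emph{level} of a vertex.
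Fix integers $1\le n<p$ and an offset $j_0\in\{1,\dots,p\}$. For
$j=j_0,j_0+p,j_0+2p,\dots$, a \emph{branch of height $j$} is a connected
component of the subgraph induced on the levels at least $j$. We also regard
$V$ as a branch, of height $j_0-p$. The \emph{children} of a branch $D$ of
height $j$ are the branches of height $j+p$ that it contains. Its \emph{bag}
$U_D$ consists of its vertices of level less than $j+p+n$. If $D\ne V$, its
\emph{wall} $C_D$ consists of its vertices of level less than $j+n$.

\begin{lem}\label{lem:layers}
With these definitions, the following hold.
\begin{enumerate}[(i)]
\item The bags form a tree decomposition. If $D'$ is a child of $D$, then
$U_D\cap U_{D'}=U_D\cap D'=C_{D'}$.
\item For $D\ne V$ we have $\dist(V\setminus D,\,D\setminus C_D)\ge n+1$. No
complete set of $\graph$ meets two walls.
\item Every bag has diameter at most $2(p+n)+1$.
\end{enumerate}
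\end{lem}

\begin{proof}
A vertex belongs either to one bag or to the bags of a parent and a child,
which gives (i). The levels of adjacent vertices differ by at most one, and a
path can enter a branch of height $j$ only from level $j-1$. Distinct branches
of the same height are nonadjacent, and walls of different heights are
separated by at least $p-n\ge1$ levels. This proves (ii).

Statement (iii) is clear for $D=V$. Let $D\ne V$ have height $j$, and let $N$
be the set of its neighbours outside $D$. All of them have level $j-1$. Suppose
that $u,v\in N$ are distinct and nonadjacent. Join them by a shortest path with
interior in $D$, and by a shortest path with interior in the levels below
$j-1$. Together these paths form an induced cycle of length at least four,
which is impossible. So $N$ is complete. A geodesic from a vertex of $U_D$ to
the root reaches $N$ within $p+n$ steps, and (iii) follows.
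\end{proof}

Take $p=\lfloor r/4\rfloor$ with $r\ge24$, and let $1\le n\le p/3$. Every bag
then has diameter at most $r$, so $\rho_{U_D}$ is prescribed. We assemble a
state $\omega^D$ on each branch, working from the leaves to the root. Start
from $\rho_{U_D}$ and attach the states $\omega^{D'}$ of the children one at a
time. At each step we apply Theorem~\ref{thm:pair} or Theorem~\ref{thm:gain} to
the subgraph induced on the vertices involved, with
\[
C=C_{D'},\qquad B=D'\setminus C_{D'},\qquad
A=\text{the other vertices already present}.
\]
Here $\dist(A,B)\ge n+1$. Steps with $B=\varnothing$ are skipped.

The wall of $D$ and the walls of its other children lie in $A$, so their
marginals are unchanged. By induction, the pair to be glued is therefore
consistent at every step. A complete set that misses $C$ lies in $A$ or in $B$,
and its marginal is unchanged too. Thus the marginal of a complete set is
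altered at most once, namely at the wall that it meets. Adding the entropy
bounds of the steps and using Lemma~\ref{lem:coarse}, we obtain
\begin{equation}\label{eq:assemble}
\ent(\omega^V)\ge\sum_D\ent(U_D)-\sum_{D\ne V}\ent(C_D)+\Gamma
\ge\ent(\cR)+\Gamma,
\end{equation}
where $\Gamma$ is the sum of the correction terms in the theorem used.

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
Take $n=\lfloor\eta p/3\rfloor$. Since $p\ge r/8$, we have $n\ge1$. Assemble a
state with Theorem~\ref{thm:pair} for each of the $p$ offsets, and let $\omega$
be the average. A complete set meets a wall for at most $n+1$ offsets. If its
dimension is at most $q$, its error is thus at most
\[
\frac{n+1}p\cdot\frac{K(\log q)^2}{(n+1)^2}
\le\frac{3K(\log q)^2}{\eta\,p^2}\le\frac{192K(\log q)^2}{\eta\,r^2}.
\]
By subadditivity, $-\Gamma$ is at most three times the sum of $\ent(\rho_v)$
over the vertices in walls. A vertex lies in a wall for at most $n$ offsets,
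and $3n/p\le\eta$. The entropy bound follows from \eqref{eq:assemble} and
concavity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noloss}]
We may assume that $d\ge2$ and that $r$ is large in terms of $\Delta$ and $d$.
For bounded $r$ the state $\bigotimes_v\rho_v$ suffices, by
Lemma~\ref{lem:coarse}.

Take $n=\lfloor p/3\rfloor$ and any offset. Assemble a state $\omega'$ with
Theorem~\ref{thm:gain}, letting $\cX$ consist of the cliques of $\graph$ that
meet the current wall. These cliques lie among the vertices involved in the
step, and we can take $\Lambda=(\Delta+1)2^\Delta$. Put $\delta_X=0$ for
cliques that occur in no step, and let
$\delta=|V|^{-1}\sum_{X\in\cliques}\delta_X$. We have $|\cliques|\le|V|$ and,
for large $r$, $2e^{1-n}\le r^{-4/3}$. By \eqref{eq:assemble} and the
Cauchy--Schwarz inequality, there is $c=c_\Delta>0$ such that
\[
\sum_{X\in\cliques}\|\omega'_X-\rho_X\|_1\le|V|\,(\delta+r^{-4/3}),\qquad
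\ent(\omega')\ge\ent(\cR)+c\,r^2\delta^2\,|V| .
\]
If $\delta\le r^{-4/3}$, take $\omega=\omega'$.

Suppose that $\delta>r^{-4/3}$. Apply Theorem~\ref{thm:chordal} with
$q=d^{\Delta+1}$ and $\eta=c\,r^{-2/3}/\log d$, which lies in $[24/r,1]$ for
large $r$. This gives a state $\omega''$ with
\[
\|\omega''_X-\rho_X\|_1\le K_{\Delta,d}\,r^{-4/3}\quad(X\in\cliques),\qquad
\ent(\omega'')\ge\ent(\cR)-c\,r^{-2/3}\,|V| .
\]
Put $\theta=r^{-4/3}/\delta$ and $\omega=\theta\omega'+(1-\theta)\omega''$. The
contribution of $\omega'$ to the total error is at most $2|V|r^{-4/3}$.
Moreover $\theta r^2\delta^2=r^{2/3}\delta\ge r^{-2/3}$, so concavity gives
$\ent(\omega)\ge\ent(\cR)$.
\end{proof}

\subsection{Feasibility, free energy and the logarithmic construction}

In this subsection $\graph$ has maximum degree at most $\Delta$, and all local
dimensions are at most $d$. We write $\iota_X$ for the maximally mixed state on
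$X$. Since Theorem~\ref{thm:chordal} controls every marginal, a small amount of
noise removes the errors altogether.

\begin{cor}[Exact completion]\label{cor:noise}
If $K_{\Delta,d}\,r^{-2}\le\theta\le1$, then the states
$(1-\theta)\rho_X+\theta\iota_X$, $X\in\cliques$, are the marginals of a state
on $V$.
\end{cor}

\begin{proof}
Take $\omega$ from Theorem~\ref{thm:chordal} with $\eta=1$. For
$X\in\cliques$, expand
\[
(\dim\hilb_X)(\rho_X-\omega_X)=\sum_{\varnothing\ne Y\subseteq X}Z_Y,
\]
where $Z_Y$ acts on $Y$ and has zero partial trace over each vertex of $Y$. By
consistency, $Z_Y$ does not depend on $X$, and
$\|Z_Y\|\le K_{\Delta,d}\,r^{-2}$. Colour the nonempty complete sets with
$\chi=\chi(\Delta)$ colours so that sets of the same colour are at distance at
least two. For each colour, form
$\iota_V\prod_Y\bigl(I+\chi\theta^{-1}(1-\theta)Z_Y\bigr)$, with the product
taken over the sets of that colour. This is a state if $\theta r^2$ is large
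enough. The average $\tau$ of these states has
$\tau_X=\iota_X+\theta^{-1}(1-\theta)(\rho_X-\omega_X)$. Hence
$(1-\theta)\omega+\theta\tau$ is the required completion.
\end{proof}

Let $H=\sum_{X\in\cliques}h_X$, with $h_X$ self-adjoint on $X$ and
$\|h_X\|\le1$. At temperature $t\ge0$, the free energy and its Markov entropy
decomposition along $\cF$ are
\[
F(t)=\min_\omega\bigl\{\Tr\omega H-t\,\ent(\omega)\bigr\},\qquad
F_\cF(t)=\min_\cR\Bigl\{\sum_{X\in\cliques}\Tr\rho_Xh_X-t\,\ent(\cR)\Bigr\}.
\]
The second minimum is over consistent families on the cliques of $\cF$. For a
strictly positive family, the operator of \citet{lz} is
\[
T(\cR)=\exp\Bigl(\sum_s\log\rho_{U_s}
-\sum_{s\sim s'}\log\rho_{U_s\cap U_{s'}}\Bigr),
\]
with sums over the nodes and edges of a junction tree of $\cF$.

\begin{cor}\label{cor:free}
For every $t\ge0$,
\[
0\le F(t)-F_\cF(t)\le K_{\Delta,d}\,|V|\,r^{-4/3}.
\]
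If $\cR$ is strictly positive and $\log T(\cR)=\lambda I-\beta H$ for some real
$\lambda$ and some $\beta\ge0$, then
\[
\Tr T(\cR)\ge\exp\bigl(-K_{\Delta,d}\,\beta\,|V|\,r^{-4/3}\bigr).
\]
\end{cor}

\begin{proof}
The clique marginals of a state form a consistent family whose junction-tree
entropy is at least the entropy of the state. Thus $F_\cF\le F$. For the other
bound, apply Theorem~\ref{thm:noloss} to a minimizing family.

For the second assertion, let $\tilde\rho$ be the sum of the operators
$\rho_U\otimes\iota_{V\setminus U}$ over the nodes of a junction tree, minus
the corresponding sum over its edges. This operator has trace one and has the
clique marginals $\cR$. Indeed, if the tree is rooted at a clique $U$, then on
taking the marginal on $U$, every other node cancels against the edge to its
parent. Hence
\[
\ent(\cR)=-\Tr\tilde\rho\log T(\cR)
=-\lambda+\beta\sum_{X\in\cliques}\Tr\rho_Xh_X .
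\]
With $\omega$ from Theorem~\ref{thm:noloss}, the Gibbs variational principle
gives
\[
\log\Tr T(\cR)\ge\ent(\omega)+\lambda-\beta\Tr\omega H
\ge-\beta\sum_{X\in\cliques}\|\omega_X-\rho_X\|_1 .\qedhere
\]
\end{proof}

\section{Examples and counterexamples}\label{sec:examples}

The three examples concern the exponent of $r$, the bound on the dimension, and
the assumption on the graph.

\subsection{The inverse square is optimal}

The first example extends the anticommuting Pauli words of \citet{lz} to a long
path. We use the following fact about free fermions \citep{lsm}. Let
$\gamma_1,\dots,\gamma_N$ be self-adjoint anticommuting unitaries, and let $M$
be a real antisymmetric matrix. Then the largest eigenvalue of
$\frac i2\sum_{j,k}M_{jk}\gamma_j\gamma_k$ is $\frac12\|M\|_1$.

\begin{ex}\label{ex:pauli}
Let $\graph$ be a path of $N$ qubits and let $\cF=\graph^r$ with $r\ge2$.
Define the Pauli words $W_j=\sigma^x_j\sigma^z_{j+1}$. Consecutive words
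anticommute, all other pairs commute, and the ordered products
$W_J=\prod_{j\in J}W_j$ are linearly independent. The operators
$B_j=i\gamma_j\gamma_{j+1}$ have the same properties. Hence $W_j\mapsto B_j$
extends to a $*$-isomorphism of the generated algebras, and every state
$\omega$ satisfies
\begin{equation}\label{eq:open}
\sum_{j<N}\Tr\omega W_j\le\sum_{k=1}^N\Bigl|\cos\frac{k\pi}{N+1}\Bigr|
=\frac{2N}\pi+O(1).
\end{equation}

Let $L$ be the even one of $r+1$ and $r+2$. In the algebra generated by
$\gamma_1,\dots,\gamma_L$, use $B_1,\dots,B_{L-1}$ as above and put
$B_L=-i\gamma_L\gamma_1$. The automorphism given by
$\gamma_j\mapsto\gamma_{j+1}$ for $j<L$ and $\gamma_L\mapsto-\gamma_1$ permutes
these $L$ operators cyclically. The largest eigenvalue of their sum is
\[
\sum_{k=1}^L\Bigl|\sin\frac{(2k-1)\pi}L\Bigr|=\frac2{\sin(\pi/L)}.
\]
The normalized trace $\varphi$ on the top eigenspace is invariant under the
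automorphism. Therefore
\[
\varphi(B_j)=\frac2{L\sin(\pi/L)}\ge\frac2\pi+\frac\pi{3L^2}.
\]
Transport $\varphi$ to the algebra generated by $W_1,\dots,W_{L-1}$. Its
density is the state
$\rho=2^{-L}\sum_{J\subseteq\{1,\dots,L-1\}}\varphi(B_J^*)\,W_J$ on $L$ qubits.
Tracing out the first qubit removes the terms with $1\in J$, and tracing out
the last removes those with $L-1\in J$. By invariance, the two results are
translates of each other.

The translates of $\rho$ thus define a consistent family on the cliques of
$\cF$, in which each $W_j$ has expectation $\varphi(B_1)$. By \eqref{eq:open},
if $N$ is large, every state has total error at least $N/(r+2)^2$ on the edges
of $\graph$. So the exponent $2$ in Theorem~\ref{thm:chordal} is optimal, and
the exponent in Theorem~\ref{thm:noloss} cannot exceed $2$.
\end{ex}

\subsection{A bound on the dimension is needed}

\begin{ex}
Let $\graph$ be the path $0,1,\dots,n$ with $n=r+1\ge3$. The graph $\graph^r$
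has two cliques, each with $n$ vertices. On both, prescribe the uniform
superposition of the $n$ bit strings that contain a single $1$. The pair is
consistent. Each edge marginal $\rho_j$ is supported on the span of
$|00\rangle$ and $|01\rangle+|10\rangle$. A state with these edge marginals
would be supported on symmetric vectors containing at most one $1$. It would
also have an expected number $(n+1)/n$ of ones, so no such state exists. By
convex separation there are self-adjoint edge operators $h_j$ with
$\Tr\rho_jh_j=0$ and $\sum_jh_j\ge3I$. Let $H_1$ and $H_2$ be their sums over
the odd and the even edges.

Now place $M$ qubits at each vertex and prescribe the $M$th tensor powers. A
superscript $(M)$ denotes the sum of an operator over the $M$ copies. Let $P_a$
be the spectral projection of $H_a^{(M)}$ for $(-\infty,M]$. Since
$\|e^{-sH_1}e^{-sH_2}\|\le1-3s+O(s^2)$, a small fixed $s>0$ gives
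\[
\|P_1P_2\|\le e^{2sM}\|e^{-sH_1}e^{-sH_2}\|^M\longrightarrow0
\qquad(M\to\infty).
\]
Thus $\Tr\omega(P_1+P_2)\le1+o(1)$ for all states $\omega$.

Let $\epsilon_j$ be the trace norm error of $\omega$ on edge $j$. By the law of
large numbers, $h_j^{(M)}$ exceeds $M/n$ with probability at most
$\epsilon_j/2+o(1)$ in the state $\omega$. Terms of the same parity commute, so
a union bound gives $2-\Tr\omega(P_1+P_2)\le\frac12\sum_j\epsilon_j+o(1)$. The
average error is therefore at least $(2-o(1))/(r+1)$. Without a bound on the
dimension, the order $1/r$ cannot be improved.
\end{ex}

\subsection{Long induced cycles}

\begin{ex}\label{ex:cycle}
Let $\graph$ be a cycle of $N>3r$ classical bits. Require neighbouring bits to
be equal, except across one edge, where they must differ. Every set of diameter
at most $r$ lies in an arc of $r+1$ vertices. The uniform distributions on the
two admissible configurations of each such arc are consistent. Every
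configuration of the whole cycle violates some requirement, so every state has
error at least $2/N$ on some edge.
\end{ex}

\begin{rem}
Suppose that $\graph$ has no induced cycle longer than $k$. The proof of
Lemma~\ref{lem:layers} then bounds the diameter of a bag by $2(p+n)+k/2$. The
estimate for the marginals in Theorem~\ref{thm:chordal} uses only the states on
the bags. For $r\ge\max(24,2k)$ it therefore holds for every consistent family
on the sets of diameter at most $r$. Combined with Example~\ref{ex:cycle}, this
shows that a class of graphs closed under induced subgraphs admits an
$O(r^{-2})$ bound for the edge marginals of qubits if and only if its induced
cycles have bounded length.
\end{rem}

\appendix

\section{Closing a chain into a ring}\label{app:ring}

We prove Proposition~\ref{prop:ring}. The trace of a Chebyshev polynomial in
$G^\circ$ will be written as the trace of a transfer operator $L$. The length
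of the chain limits the number of large eigenvalues of $L$, and the hypothesis
$\|G\|\le1$ limits their size.

Let $p_m(x)=\sum_ka_kx^k$ be the Chebyshev polynomial defined by
$p_m(\cos\vartheta)=\cos m\vartheta$. Its nonzero coefficients alternate in
sign, so
\begin{equation}\label{eq:cheb}
\sum_k|a_k|w^k=|p_m(iw)|\le e^{m\arsinh w}.
\end{equation}

We write $\tr$ for the normalized trace on a finite-dimensional space. For a
compact operator $Y$ and $s>0$, let $\|Y\|_s^s$ be the sum of the $s$th powers
of its singular values. We use four standard facts \citep{simon,mccarthy}.
\begin{enumerate}[(a)]
\item H\"older's inequality: $\|Y_1\cdots Y_\ell\|_{2/\ell}\le\prod_i\|Y_i\|_2$.
\item For $0<s\le1$, we have $\|Y+Y'\|_s^s\le\|Y\|_s^s+\|Y'\|_s^s$.
\item Weyl's inequality: the eigenvalues of $Y$, counted with algebraic
multiplicity, satisfy $\sum_k|\lambda_k|^s\le\|Y\|_s^s$.
\item Lidskii's theorem: $\Tr Y=\sum_k\lambda_k$ if $\|Y\|_1<\infty$.
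\end{enumerate}

\subsection{The transfer operator}

For $N\ge1$, arrange $N$ copies of the sites $\cJ,\cK_1,\dots,\cK_{\ell-1}$ in
one ring. Let $G^{(\nu)}$ be the copy of $G$ that starts, through $\pi_0$, on
the $\nu$th copy of $\cJ$ and ends, through $\pi_\ell$, on the next copy.
Define
\[
F_N(z_1,\dots,z_N)=\tr\exp\Bigl(\sum_{\nu=1}^Nz_\nu G^{(\nu)}\Bigr).
\]
If $N=1$, then $G^{(1)}=G^\circ$. If $N\ge2$, the two ends of $G^{(\nu)}$ lie
on different sites. Then $G^{(\nu)}$ is the image of $G$ under a
$*$-homomorphism, and $\|G^{(\nu)}\|\le1$. Since
$\|e^Y\|\le e^{\|Y+Y^*\|/2}$ for every matrix $Y$, we obtain
\begin{equation}\label{eq:cover}
|F_N(z)|\le\exp\Bigl(\sum_\nu|\operatorname{Re}z_\nu|\Bigr)\qquad(N\ge2).
\end{equation}

Put $w_i=\sum_\alpha c_{i\alpha}$, and write
$g_i=w_i\,\E(x_{i\alpha}\otimes y_{i\alpha})$ for a random label $\alpha$. Let
$\Omega_{i,j}$ be the probability space of $j$ independent pairs $(t,\alpha)$,
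where the time $t$ is uniform on $[0,1]$ and $\alpha$ is an independent label
for bond $i$. Let $\Omega_i$ be the disjoint union of
$\Omega_{i,0},\dots,\Omega_{i,m}$. It has total mass $m+1$. Let $P_j$ denote
the projection of $L^2(\Omega_i)$ onto $L^2(\Omega_{i,j})$.

For $1\le i<\ell$, define a kernel $Q_i(\xi,\xi')$ on
$\Omega_i\times\Omega_{i+1}$ as follows. Take the operators $y_{i\alpha}$ for
the pairs in $\xi$ and the operators $x_{i+1,\alpha}$ for the pairs in $\xi'$.
Multiply them in the order of their times, and take the normalized trace on
$\cK_i$. Define $Q_0$ on $\Omega_\ell\times\Omega_1$ in the same way, using
$\pi_\ell(y_{\ell\alpha})$ and $\pi_0(x_{1\alpha})$ on $\cJ$. All these kernels
are bounded by one. The corresponding integral operators therefore satisfy
$\|Q_i\|_2\le m+1$.

For $j=(j_1,\dots,j_\ell)$, write $|j|=\sum_ij_i$. Define an operator on
$L^2(\Omega_\ell)$ by
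\begin{equation}\label{eq:L}
L=\sum_{|j|\le m}a_{|j|}\,|j|!\prod_{i=1}^\ell\frac{w_i^{j_i}}{j_i!}\;
Q_0P_{j_1}Q_1P_{j_2}\cdots Q_{\ell-1}P_{j_\ell}.
\end{equation}

\begin{lem}\label{lem:transfer}
For every $N\ge1$,
\[
\Tr L^N=p_m(\partial_1)\cdots p_m(\partial_N)F_N(0).
\]
In particular, $\Tr L=\tr p_m(G^\circ)$. With $s=2/\ell$, we also have
\[
\|L\|_s^s\le(m+1)^{\ell+2}\,e^{sm\arsinh w}.
\]
\end{lem}

\begin{proof}
For matrices $Y_1,\dots,Y_b$, expanding the exponential gives
\[
\exp\Bigl(\sum_iY_i\Bigr)=\sum_{j_1,\dots,j_b\ge0}\frac{\E\,\Pi_j}{j_1!\cdots j_b!},
\]
where $\Pi_j$ is the product of $j_i$ copies of each $Y_i$ in uniformly random
order. Apply this to the $N\ell$ bond terms of $\sum_\nu z_\nu G^{(\nu)}$.
Generate the order by independent uniform times, and give each factor an
independent label.

Given the times and labels, the product is a tensor product over the sites. Its
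normalized trace is the product of the kernels $Q_i$ around the ring, multiplied
by the scalars $z_\nu w_i$ of its factors. The expectation of this cyclic
product of kernels is the trace of the corresponding product of
Hilbert--Schmidt operators. Finally, applying $p_m(\partial_\nu)$ at zero
replaces $z_\nu^k$ by $a_kk!$ and removes all terms with $k>m$. Comparison with
\eqref{eq:L} proves the trace formula.

By (a), each operator product $Y$ in \eqref{eq:L} has $\|Y\|_s^s\le(m+1)^2$.
There are at most $(m+1)^\ell$ terms. By the multinomial theorem and
\eqref{eq:cheb}, each coefficient has modulus at most $e^{m\arsinh w}$. The
norm bound follows from (b).
\end{proof}

\subsection{The spectral radius}

The next lemma is a case of P\'olya's classical theorem on the Borel transform.
Its use here parallels the support theorem for the Weyl functional calculus
\citep{anderson}.

\begin{lem}\label{lem:borel}
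For every $\gamma>0$ there is a constant $c_\gamma\ge1$ with the following
property. If $f$ is entire and $|f(z)|\le e^{|\operatorname{Re}z|}$, then
$|p_m(\partial)f(0)|\le c_\gamma e^{\gamma m}$ for all $m$.
\end{lem}

\begin{proof}
By Cauchy's estimates, $b(x)=\sum_kf^{(k)}(0)x^{-k-1}$ converges for $|x|>1$.
For $\zeta\in\{\pm1,\pm i\}$, the integral
\[
\zeta\int_0^\infty e^{-t\zeta x}f(t\zeta)\,dt
\]
is analytic in the half-plane
$\operatorname{Re}(\zeta x)>|\operatorname{Re}\zeta|$, where its modulus is at
most $(\operatorname{Re}(\zeta x)-|\operatorname{Re}\zeta|)^{-1}$. Termwise
integration and analytic continuation show that it equals $b(x)$ on the part of
this half-plane with $|x|>1$.

The four half-planes cover the complement of $[-1,1]$, and they overlap only
where $|x|>1$. So $b$ extends to this complement, with a bound on each compact
subset that does not depend on $f$. Now
\[
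p_m(\partial)f(0)=\frac1{2\pi i}\oint p_m(x)\,b(x)\,dx .
\]
Take as contour the positively oriented ellipse
$\{\cos(\vartheta+i\gamma):0\le\vartheta\le2\pi\}$, on which
$|p_m|\le e^{\gamma m}$.
\end{proof}

\begin{lem}\label{lem:radius}
For every $\gamma>0$, all eigenvalues of $L$ have modulus at most
$c_\gamma e^{\gamma m}$.
\end{lem}

\begin{proof}
Put $R=c_\gamma e^{\gamma m}$. Use \eqref{eq:cover} and apply
Lemma~\ref{lem:borel} in one variable after another. By
Lemma~\ref{lem:transfer}, this gives $|\Tr L^N|\le R^N$ for all $N\ge2$. Let
$\lambda_k$ be the nonzero eigenvalues of $L$. For small $u$, fact (d) gives
\[
\sum_{N\ge2}u^N\Tr L^N=\sum_k\frac{(u\lambda_k)^2}{1-u\lambda_k}.
\]
The left-hand side is analytic for $|u|<1/R$. The right-hand side is
meromorphic and has a pole at every $1/\lambda_k$. Hence $|\lambda_k|\le R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ring}}

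We may assume that $\|G^\circ\|=\cosh\theta$ with $\theta>0$. Let $D$ be the
dimension of the space on which $G^\circ$ acts, and let $m$ be even. Then
$p_m\ge-1$ on the real line, and $p_m(\pm\cosh\theta)=\cosh m\theta$. With
$s=2/\ell$, Lemmas~\ref{lem:transfer} and~\ref{lem:radius} and facts (c) and
(d) give
\[
\frac{\cosh m\theta}D-1\le\tr p_m(G^\circ)\le\sum_k|\lambda_k|
\le(c_\gamma e^{\gamma m})^{1-s}\,(m+1)^{\ell+2}\,e^{sm\arsinh w}.
\]
Take logarithms, divide by $m$, and let $m\to\infty$. This yields
$\theta\le(1-s)\gamma+s\arsinh w$. Since $\gamma>0$ is arbitrary, we conclude
that $\theta\le(2/\ell)\arsinh w$. \qed

\end{document}
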